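# Little's Law for Feature-Distributed, Streaming PCA: Near-Optimal Tradeoffs Between Consensus Rounds and Memory on Every Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Decentralized algorithms for streaming Principal Component Analysis (PCA) often run many communication rounds per sample. This paper determines, up to logarithmic factors, how many are needed when the features of each sample are split across a fixed, known, connected network. With $T_c$ rounds per sample and $b$ bits of memory per feature, the best squared error for the dominant eigenvector is the centralized error multiplied by $1+T_{wait}/(bT_c)$. Here $T_{wait}$ is an explicit function of the graph, the eigenvector and the eigengap, and it never exceeds the diameter. The upper bound is attained by a multilevel algorithm that does not know $T_{wait}$. It assumes a known bound on the eigengap, bounded fourth moments and at least polylogarithmic $b$. The lower bound is a local minimax bound over Gaussian distributions near any rank-one spiked covariance. It covers all algorithms, with unrestricted message sizes and computation. Both bounds hold with constant probability after an explicit burn-in. Thus weak factors on widely spread networks require either many rounds per sample or a large memory. For a strong factor shared equally by the nodes, one round per sample and polylogarithmic memory per feature suffice on every connected graph.**

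***Index Terms*—Distributed learning, Fisher information, memory lower bounds, Oja's method, principal component analysis, streaming data**

## I. Introduction

Streaming methods for PCA improve an estimate $\mathbf v$ of the dominant eigenvector using Oja's correction $\mathbf x\mathbf x^T\mathbf v$, where $\mathbf x$ is the newest sample [2], [3]. Their decentralized versions often use two time scales, with $T_c$ rounds of communication between successive samples. Zulqarnain, Gang and Bajwa [1] ask how large $T_c$ should be for a network to reach centralized accuracy. For $N$ nodes that each receive complete samples, their algorithm C-DIEGO uses $T_c=\mathcal O(T_{mix}\log(Nt))$ at iteration $t$, where $T_{mix}$ is the mixing time of the network. This leaves open whether a fast time scale is ever necessary and, if so, what determines its speed.

A node that receives complete samples can compute its corrections immediately and accumulate them while communication proceeds, as in mini-batch methods [4]. The situation is different for the other way of splitting data discussed in [1], in which each node sees a few *features* of every sample. This is the setting of a sensor array. No node can form its part of the correction until it learns $\mathbf x^T\mathbf v$. While that number crosses the network, the node must remember its part of $\mathbf x$, and new samples keep arriving.

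Little's law [5] says that the occupancy of a queue equals its throughput times its mean waiting time. We prove a statistical counterpart. Up to logarithmic factors, and under the conditions of Theorems 1 and 2,

$$\text{optimal squared error}\;\approx\;\text{centralized squared error}\times\Big(1+\frac{T_{wait}}{b\,T_c}\Big).$$

The quantity $T_{wait}$, defined in (2), is the mean time a node waits for information about the principal component of the current sample. It can be exponentially smaller than both the diameter and the mixing time.

### A. Relation to Prior Work

Distributed PCA is surveyed in [6]. The closest algorithmic work for split features is that of Li, Scaglione and Manton [7], who combine Oja's method with consensus and give asymptotic guarantees. The feature-wise method in [8] works with a stored data set. Pipelining of inner products has been used for supervised learning with split features [9]. We know of no earlier minimax characterization of feature-distributed, streaming PCA on a graph.

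Hadar, Liu, Polyanskiy and Shayevitz [10] determine the communication needed to estimate a correlation between two parties, and [11], [12] treat covariance matrices. These bounds count transmitted bits. They do not apply here, because we do not limit message sizes. Limits caused by graph distances are studied for decentralized decision-making in [13], and limits caused by working memory are studied for streaming mean estimation in [14]. Our bound comes from the interaction of distance and memory.

The closest tradeoff is due to Ryabchenko, Attias and Roy [15]. They study online learning in which only a limited number of rounds can be tracked for delayed feedback, and they obtain a factor of the form $1+\text{delay}/\text{capacity}$ in the bandit regret. In their model an untracked round is lost by definition. Here we must rule out arbitrary compression, coding across nodes, and the use of other nodes' memory. Our schedule for retaining samples is analogous to their Pareto-distributed proxy delays.

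We use several existing tools. The algorithm combines block power iteration [16], multilevel Monte Carlo [17] and sparse covers [18], and its analysis follows the second-moment approach of [3]. The lower bound uses the Fisher information of quantized data [19], a variant of the van Trees inequality [20], and ball growing [18].

### B. Our Contributions

The first contribution is the *MultILevel Oja (MILO)* algorithm, with a finite-sample guarantee from random initialization (Theorem 1). The second is a lower bound for all algorithms on every connected graph (Theorem 2). It rests on an inequality that limits the Fisher information about long-range correlations by memory divided by distance (Lemma 3). Corollary 1 shows that the bounds match up to logarithmic factors around every rank-one spiked covariance, given polylogarithmic memory per feature and a polynomial burn-in.

### C. Notation and Organization

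Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. The vector $\mathbf v_Q$ agrees with $\mathbf v$ on $Q\subseteq[d]$ and is zero elsewhere. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants.

Sec. II defines the model. Sec. III gives the algorithm and both theorems. Sec. IV evaluates $T_{wait}$ in several cases, and Sec. V concludes. The four lemmas are proved in the appendices.

## II. Problem Formulation

Let $\mathcal G$ be a connected undirected graph with $N\ge2$ nodes and diameter $D$. Each of $d\ge4$ features belongs to one node, and node $i$ owns $d_i\ge1$ features. Hence $D<N\le d$. The distance between two features is the graph distance between their owners. For $K\subseteq[d]$ and $r\ge 0$, let $B(K,r)$ be the set of features within distance $r$ of $K$.

Fix positive integers $b$ and $T_c$. Independent, identically distributed samples $\mathbf x_1,\dots,\mathbf x_t\in\mathbb R^d$ arrive, with $\mathbf x_\tau$ arriving in round $(\tau-1)T_c+1$. Each node observes only its own features.

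In a **$(b,T_c)$-algorithm**, node $i$ keeps a state of $bd_i$ bits between rounds. In each round, its new state is a function of the previous states and newly arrived data of itself and its neighbors. This function is arbitrary and may depend on the graph, the round and shared randomness. A consensus round is one example. The output is a unit vector $\widehat{\mathbf v}$ determined by all the states after round $tT_c$. In our algorithm, each node ends up holding its own coordinates of the estimate.

Let $\theta>0$, $\lambda=1+\theta$ and $\gamma=\theta/\lambda$. The samples have mean zero and covariance $\mathbf\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and dominant unit eigenvector $\mathbf u$. The upper bound assumes:

- **A1:** $\lambda_2\le\lambda_1/(1+\theta)$ and $\lambda\le\lambda_1\le2\lambda$. The second condition only fixes the units.
- **A2:** $\mathbb E(\mathbf a^T\mathbf x)^4\le\kappa(\mathbf a^T\mathbf\Sigma\mathbf a)^2$ for all $\mathbf a$. Gaussian data have $\kappa=3$.

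The loss is $\sin^2(\widehat{\mathbf v},\mathbf u)$. Its centralized rate is

$$R_t=\frac{d(1+\theta)}{\theta^2\,t}.$$

For a unit vector $\mathbf v$, put $\mathbf\Sigma_{\mathbf v}=\mathbf I+\theta\mathbf v\mathbf v^T$. Under this covariance, the best linear predictor of $y=\mathbf v^T\mathbf x$ from $\mathbf x_Q$, and its mean squared error, are

$$\widehat y_Q=\frac{\lambda\,\mathbf v_Q^T\mathbf x}{1+\theta\|\mathbf v_Q\|^2}\quad\text{and}\quad\lambda\,\varepsilon(\|\mathbf v_Q\|^2),\qquad\text{where }\ \varepsilon(\mu)=\frac{1-\mu}{1+\theta\mu}.\tag{1}$$

Define

$$\varepsilon_k(r)=\varepsilon\big(\|\mathbf u_{B(k,r)}\|^2\big),\qquad\bar\varepsilon(r)=\frac1d\sum_{k=1}^d\varepsilon_k(r),\qquad T_{wait}=\sum_{r=0}^{D-1}\bar\varepsilon(r)=\int_0^\infty\bar\varepsilon(r)\,dr.\tag{2}$$

Under $\mathbf\Sigma_{\mathbf u}$, the number $\varepsilon_k(r)$ is the fraction of the variance of the principal component that cannot be predicted from within $r$ hops of feature $k$. It is nonincreasing in $r$, and $0<T_{wait}\le D$.

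## III. Proposed Algorithm: MultILevel Oja (MILO)

MILO replaces the global inner product by the local predictor (1), which is available sooner. It removes the resulting bias by keeping half of the samples twice as long, a quarter of them four times as long, and so on.

Fix $r_0\ge1$, put $r_\ell=2^\ell r_0$, and let $J\ge0$ be the least integer with $r_J\ge D$. We use the sparse cover theorem of Awerbuch and Peleg [18]. For every $r\ge1$, it gives a family of node sets, called clusters, such that:

- every ball of radius $r$ lies inside some cluster;
- every cluster is spanned by a rooted tree of depth $\mathcal O(r\log N)$ inside it;
- every node belongs to $\mathcal O(\log N)$ clusters.

Take such a cover with $r=r_\ell$ at each level $\ell<J$. At level $J$, take the whole graph with a breadth-first tree. For every feature $k$, choose a level-$\ell$ cluster whose feature set $Q(k,\ell)$ contains $B(k,r_\ell)$.

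Given a unit vector $\mathbf v$, set $\boldsymbol\phi^{(-1)}=\mathbf 0$ and

$$\phi_k^{(\ell)}(\mathbf x)=x_k\,\widehat y_{Q(k,\ell)}-\tfrac12v_k\,\widehat y_{Q(k,\ell)}^{\,2}\quad(0\le\ell<J),\qquad\boldsymbol\phi^{(J)}(\mathbf x)=\mathbf x\mathbf x^T\mathbf v.\tag{3}$$

For a batch of $n$ fresh samples numbered $1,\dots,n$, where $2^J$ divides $n$, define

$$\boldsymbol\xi=\sum_{\ell=0}^J\frac{2^\ell}{n}\sum_{\tau\le n:\ 2^\ell\mid\tau}\big(\boldsymbol\phi^{(\ell)}-\boldsymbol\phi^{(\ell-1)}\big)(\mathbf x_\tau)+\frac{\mathbf z}{n},\tag{4}$$

where $\mathbf z$ is an independent standard Gaussian vector. The expectations telescope, so $\mathbb E\boldsymbol\xi=\mathbf\Sigma\mathbf v$ for every $\mathbf\Sigma$. This remains true in *warm-up mode*, in which $\boldsymbol\phi^{(\ell)}$ is replaced by zero for all $\ell<J$.

The remaining parameters are

$$M=C_0\kappa d\,2^J,\qquad j_0=\lceil C_1\gamma^{-1}\log(d\lambda)\rceil,\qquad\bar n=C_2M\gamma^{-1}\log(d\lambda),$$

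where $C_0,C_1,C_2$ are large absolute constants, chosen in this order.

**Algorithm 1** MultILevel Oja (MILO)

**Input:** the graph, $\theta$, $\kappa$, $r_0$ and $t$.
**Initialize:** $\mathbf v_0$ is a normalized standard Gaussian vector.

For epochs $j=0,1,\dots$, as long as the epoch can be completed by round $tT_c$:

1. Let $n_j$ be the least multiple of $2^J$ that is at least $\bar n(1+\gamma/4)^{\max(j-2j_0,\,0)}$.
2. Compute $\boldsymbol\xi_j$ from (4) with $\mathbf v=\mathbf v_j$ and $n=n_j$. Use warm-up mode if $j<j_0$.
3. Set $\mathbf v_{j+1}=\boldsymbol\xi_j/\|\boldsymbol\xi_j\|$.

**Return:** the last iterate.

*Remark 1.* The quadratic term in (3) cancels the spike's contribution to differences between levels, which matters when $\theta$ is large. The term $\mathbf z/n$ in (4) serves only to simplify the treatment of rounding.

### A. Convergence Analysis

**Theorem 1.** *Suppose **A1** and **A2** hold. Let $\Gamma=(\log d)^2\log(t\lambda)$, and assume*

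$$b\ge C\Gamma,\qquad t\ge\frac{C\kappa d}{\gamma^2}\Big(1+\frac{\Gamma D}{bT_c}\Big)\log^2(d\lambda).$$

*Then MILO, with $r_0=cbT_c/\Gamma$, can be implemented as a $(b,T_c)$-algorithm whose output satisfies, with probability at least $0.9$,*

$$\sin^2(\widehat{\mathbf v},\mathbf u)\le C\kappa R_t\Big(1+\frac{\Gamma\,T_{wait}}{bT_c}\Big).$$

*Each edge carries $\mathcal O(\Gamma)$ bits per round.*

The proof uses two lemmas. The first bounds the noise in (4). Write

$$\mathbf P=\mathbf I-\mathbf u\mathbf u^T,\qquad\boldsymbol\zeta=\frac{\boldsymbol\xi-\mathbf\Sigma\mathbf v}{\lambda_1},\qquad V=C_0\kappa\frac d\lambda\Big(1+\frac{T_{wait}}{r_0}\Big).$$

Since $T_{wait}\le D\le2^Jr_0$, we have $V\le2M/\lambda$.

**Lemma 1.** *Suppose **A1** and **A2** hold. Let $\mathbf v$ be a unit vector and $\delta=\sin(\mathbf v,\mathbf u)$. In warm-up mode,*

$$\mathbb E(\mathbf u^T\boldsymbol\zeta)^2\le\frac M{dn},\qquad\mathbb E\|\mathbf P\boldsymbol\zeta\|^2\le\frac M{\lambda n}.\tag{5}$$

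*If $\delta^2\le1/\lambda$, then every $Q\subseteq[d]$ satisfies*

$$\varepsilon(\|\mathbf v_Q\|^2)\le6\,\varepsilon(\|\mathbf u_Q\|^2)+6\delta^2/\lambda,\tag{6}$$

*and, outside warm-up mode,*

$$\mathbb E(\mathbf u^T\boldsymbol\zeta)^2\le\frac Mn,\qquad\mathbb E\|\mathbf P\boldsymbol\zeta\|^2\le\frac{V+M\delta^2}{n}.\tag{7}$$

The second lemma turns these bounds into convergence.

**Lemma 2.** *Suppose **A1** and **A2** hold and Algorithm 1 runs in exact arithmetic. For each fixed $j\ge2j_0$, with probability at least $0.95$,*

$$\sin^2(\mathbf v_j,\mathbf u)\lesssim V/(\gamma n_j).$$

The lemmas are proved in Appendices A and B.

*Proof of Theorem 1.* **Memory and messages.** Consider a level-$\ell$ cluster $Q$ whose tree has depth $H\lesssim r_\ell\log d$, and a sample used at this level that arrives in round $s$. In round $s+H-h$, a node at depth $h$ adds its part of $\mathbf v_Q^T\mathbf x$ to its children's partial sums. The root forms $\widehat y_Q$ and sends it down, so that the node receives it in round $s+H+h$. The node then adds (3), with the weight prescribed by (4), to an accumulator.

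Successive samples are pipelined, which takes $\mathcal O(1)$ registers per node and cluster. Level $\ell$ uses one sample every $2^\ell T_c$ rounds and holds it for $\mathcal O(2^\ell r_0\log d)$ rounds. It therefore holds $\mathcal O(1+r_0\log d/T_c)$ samples at a time.

The assumption on $b$ gives $r_0\ge T_c$, so there are $\mathcal O(\log d)$ levels. With words of $\mathcal O(\log(t\lambda))$ bits, the memory per feature is $\mathcal O(\Gamma r_0/T_c)$. This is at most $b$ when $c$ is small. Each edge carries $\mathcal O(\log^2d)$ words per round.

**Error in exact arithmetic.** Between epochs, the nodes empty the pipelines and compute $\|\boldsymbol\xi_j\|$ and the numbers $\|\mathbf v_Q\|^2$ over the same trees. Every tree has depth less than $N$, so this takes $\mathcal O(d)$ rounds. Samples arriving during this pause are skipped. Epoch $j$ thus occupies at most $2n_j$ sample periods.

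If $\mathbf v_j$ is the output, then $t\le2\sum_{i\le j}n_i\lesssim j_0\bar n+n_j/\gamma$. Since $2^J\le1+2D/r_0$, the assumption on $t$ gives $t\ge Cj_0\bar n$. Hence $j\ge2j_0$ and $n_j\gtrsim\gamma t$. Lemma 2 bounds the error by

$$\frac{CV}{\gamma^2t}\lesssim\kappa R_t\Big(1+\frac{T_{wait}}{r_0}\Big).$$

**Rounding.** Store all registers in fixed point with $C\log(t\lambda)$ bits. In the rounded algorithm, let $\mathbf v_{j+1}$ denote the exact normalization of the computed double sum in (4) plus the exact $\mathbf z/n_j$. With probability at least $0.99$, all samples and Gaussian vectors have norm at most $(t\lambda)^{\mathcal O(1)}$, and every vector to be normalized has norm at least $t^{-\mathcal O(1)}$. These two facts follow from Markov's inequality and Gaussian anti-concentration.

On this event, the double sum is Lipschitz in $\mathbf v$ with constant $(t\lambda)^{\mathcal O(1)}$, and its computation involves polynomially many roundings. For a large enough word length, the stored iterate is therefore within $(t\lambda)^{-4}$ of $\mathbf v_j$, and the computed sum is within $t^{-4}$ of its exact value at $\mathbf v_j$.

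A shift of norm $t^{-4}$ changes the law of $\mathbf z/n_j$ by at most $t^{-3}$ in total variation. The rounded and exact sequences $(\mathbf v_j)$ can thus be coupled to agree, except with probability $0.01+t^{-2}$. The final rounding is negligible because $R_t\ge1/(\lambda t)$. ∎

### B. Lower Bound for All Algorithms

In this subsection, $\mathbf u$ is any fixed unit vector and $T_{wait}$ is computed from $(\mathcal G,\mathbf u,\theta)$. Let

$$\mathcal N_\eta=\{\mathbf\Sigma=\mathbf\Sigma^T:\ \|\mathbf\Sigma-\mathbf\Sigma_{\mathbf u}\|\le\eta\},$$

and let $\mathbf q(\mathbf\Sigma)$ be the dominant unit eigenvector of $\mathbf\Sigma$. The algorithm may know $\mathbf u$, $\theta$ and $\eta$.

**Theorem 2.** *Suppose*

$$0<\eta\le c\gamma\sqrt{T_{wait}/D},\qquad t\ge\frac{\lambda d}{\eta^2}\Big(1+\frac D{bT_c}\Big).\tag{8}$$

*For every $(b,T_c)$-algorithm there is a $\mathbf\Sigma\in\mathcal N_\eta$ such that, for zero-mean Gaussian samples with covariance $\mathbf\Sigma$, with probability at least $1/3$,*

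$$\sin^2(\widehat{\mathbf v},\mathbf q(\mathbf\Sigma))\ge cR_t\Big(1+\frac{T_{wait}}{bT_c\log^2d}\Big).$$

*Moreover, every graph has a coordinate vector $\mathbf u$ with $T_{wait}\ge D/4$ for which the right side can be replaced by $cR_t(1+D/(bT_c))$.*

This proof also uses two lemmas. Fix the shared randomness, so that the algorithm is deterministic. Let $I_{\mathbf\Sigma}(\mathbf\Delta)$ be the Fisher information of the final network state for the family $N(\mathbf 0,\mathbf\Sigma+s\mathbf\Delta)$ at $s=0$. Write $\mathbf e_k$ for the $k$th coordinate vector.

**Lemma 3** (Little's law for Fisher information). *Let $\mathbf\Sigma\succeq\mathbf I/2$, let $K\subseteq[d]$ be nonempty, and let $1\le L\le tT_c$ be an integer. If $\mathbf a\ne\mathbf 0$ vanishes on $B(K,2L)$, then*

$$\sum_{k\in K}I_{\mathbf\Sigma}(\mathbf e_k\mathbf a^T+\mathbf a\mathbf e_k^T)\lesssim t\,(\mathbf a^T\mathbf\Sigma^{-1}\mathbf a)\,\frac{bT_c\,|B(K,L)|}{L}.$$

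The next lemma converts this into bounds on the errors in individual coordinates. Put

$$\boldsymbol\psi(\mathbf\Sigma)=\mathbf P\mathbf q\mathbf q^T\mathbf u,\qquad\widehat{\boldsymbol\psi}=\mathbf P\widehat{\mathbf v}\widehat{\mathbf v}^T\mathbf u,$$

so that $\|\widehat{\boldsymbol\psi}-\boldsymbol\psi\|\le\sin(\widehat{\mathbf v},\mathbf q)$. Call a feature $k$ *light* if $u_k^2\le1/4$. At most three features are not light. Let $\omega_0=T_{wait}/(2D)$.

**Lemma 4.** *Assume (8). There is a prior on $\mathcal N_\eta$, independent of the algorithm, with the following property. Let $m_k$ be a median of $|\widehat\psi_k-\psi_k|$ under the joint law of $\mathbf\Sigma$ and the data. Then*

$$m_k^2\gtrsim R_t/d\quad\text{for every light }k.\tag{9}$$

*If $K\ne\emptyset$, $L\ge1$ is an integer, and $\varepsilon(\|\mathbf u_{B(K,2L)}\|^2)\ge\omega\ge\omega_0$, then*

$$\sum_{k\in K,\ k\text{ light}}\frac1{m_k^2}\lesssim\frac d{R_t}\cdot\frac{bT_c\,|B(K,L)|}{\omega L}.\tag{10}$$

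These lemmas are proved in Appendices C and D.

*Proof of Theorem 2.* The factor $|B(K,L)|$ in (10) reflects the fact that features can borrow memory from nearby nodes. We show that borrowing gains little overall.

Let $p=\lceil\log_2d\rceil$. Fix an integer $L\ge12$ and $\omega\in[\omega_0,1]$, and set

$$A_j=\{k:\varepsilon_k((5p-j)L)\ge\omega\},\qquad0\le j\le p+1.$$

By inclusion of balls, $A_j\subseteq B(A_j,L)\subseteq A_{j+1}$. Suppose $A_0\ne\emptyset$. The ball of radius $L$ around an element of $A_0$ is not all of $[d]$, so connectivity gives $|A_1|\ge L\ge12$. Since $2^p\ge d$, some $j\in\{1,\dots,p\}$ has $|A_{j+1}|\le2|A_j|$. Put $A=A_j$.

Partition $A$ as follows. Choose an unassigned $k_0\in A$ and set $K_0=\{k_0\}$. Let $K_{i+1}$ consist of the unassigned elements of $A$ within distance $2L$ of $K_i$. Stop at the first $i$ with

$$|B(K_{i+1},L)|\le2|B(K_i,L)|,$$

which occurs for some $i\le p-1$. Make $K=K_{i+1}$ a part, and repeat.

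All remaining elements are more than $2L$ from $K_i$. The sets $B(K_i,L)$ belonging to different parts are therefore disjoint, and

$$\sum_K|B(K,L)|\le2|B(A,L)|\le4|A|.$$

Also $B(K,2L)\subseteq B(k_0,(2p+2)L)$ and $2p+2\le5p-j$. Hence (10) applies to every part, giving

$$\sum_{k\in A,\ k\text{ light}}m_k^{-2}\lesssim|A|\,\frac{d\,bT_c}{R_t\,\omega L}.$$

At least $3|A|/4$ elements of $A$ are light. By Markov's inequality, at least $|A|/2\ge|A_0|/2$ features satisfy $m_k^2\ge c\,\omega LR_t/(d\,bT_c)$. The bound $|A_0|/2$ on this count is trivial if $A_0$ is empty. Integrating over $\omega\in[\omega_0,1]$ yields

$$S:=\sum_km_k^2\gtrsim\frac{R_t}{bT_c}\,L\,g(5pL),\qquad g(r)=\max\{\bar\varepsilon(r)-\omega_0,0\}.\tag{11}$$

Let $\Psi=\max_{L\ge12}L\,g(5pL)$. The function $g$ is nonincreasing, is at most one, and vanishes for $r\ge D$. Thus

$$\frac{T_{wait}}2\le\int_0^Dg(r)\,dr\le60p+5p\sum_{12\le L\le D}\frac\Psi L\lesssim p^2(1+\Psi).$$

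By (9), $S\gtrsim R_t$. Combining this with (11) and $bT_c\ge1$ gives

$$S\gtrsim R_t\Big(1+\frac{T_{wait}}{bT_c\,p^2}\Big).$$

The variable $\sum_km_k^2\,\mathbf 1\{|\widehat\psi_k-\psi_k|\ge m_k\}$ is at most $S$ and has mean at least $S/2$. It is therefore at least $S/4$ with probability at least $1/3$. It is also at most $\sin^2(\widehat{\mathbf v},\mathbf q)$. Averaging over the shared randomness, and then choosing $\mathbf\Sigma$ in the support of the prior, proves the first claim.

For the second claim, take two features at distance $D$. For one of them, say $k_*$, the set $K$ of features at distance at least $D/2$ from it has size at least $d/2$. Let $\mathbf u=\mathbf e_{k_*}$, so that $T_{wait}\ge D/4$. If $D\le4$, use (9). Otherwise apply (10) with $\omega=1$ and $L=\lceil D/4\rceil-1\ge D/8$. Cauchy–Schwarz gives

$$S\ge\frac{|K|^2}{\sum_{k\in K}m_k^{-2}}\gtrsim\frac{R_tD}{bT_c},$$

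and we conclude as before. ∎

**Corollary 1.** *Fix any connected graph, unit vector $\mathbf u$ and $\theta>0$. Assume (8) and the conditions on $b$ and $t$ in Theorem 1 with $\kappa=3$. Let $E^*$ be the infimum of the squared errors that a $(b,T_c)$-algorithm can guarantee with probability $0.9$ for every zero-mean Gaussian distribution with covariance in $\mathcal N_\eta$. Then*

$$R_t\Big(1+\frac{T_{wait}}{bT_c\log^2d}\Big)\lesssim E^*\lesssim R_t\Big(1+\frac{\Gamma\,T_{wait}}{bT_c}\Big).$$

*Proof.* The lower bound is Theorem 2. By Weyl's inequality, every $\mathbf\Sigma\in\mathcal N_\eta$ satisfies **A1** with $\theta/2$ in place of $\theta$. By the Davis–Kahan inequality,

$$\sin(\mathbf q,\mathbf u)\le C\eta/\theta\le\lambda^{-1}\sqrt{T_{wait}/D}.$$

Halving $\theta$ at most doubles $\varepsilon$. Summing (6) over the balls in (2) then shows that the waiting time of $(\mathbf q,\theta/2)$ is at most $CT_{wait}$. Apply Theorem 1 with $\theta/2$. ∎

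*Remark 2.* The class $\mathcal N_\eta$ consists of small perturbations of a spiked covariance. The lower bound is not claimed for the smaller class of exactly spiked covariances.

## IV. Results for Specific Networks

Under the conditions of Corollary 1, the centralized rate is attained if $bT_c\ge\Gamma T_{wait}$, and only if $bT_c\gtrsim T_{wait}/\log^2d$. We now evaluate this threshold analytically.

### A. Weak Factors

If $\theta\le1$, then $(1-\mu)/2\le\varepsilon(\mu)\le1-\mu$, so

$$T_{wait}\asymp\frac1d\sum_{k,l}u_l^2\,\mathrm{dist}(k,l).$$

On a ring with equally many features per node, this is of order $N$ for every $\mathbf u$. With polylogarithmic memory per feature, the number of rounds per sample must then be $N$ up to logarithmic factors, and that many suffice. The mixing time of the ring is of order $N^2$.

### B. Factors Shared by All Nodes

Suppose each node carries a fraction $1/N$ of $\|\mathbf u\|^2$. For $r<D$, a ball of radius $r$ contains at least $r+1$ nodes. On every connected graph, therefore,

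$$T_{wait}\le\sum_{r=1}^N\frac1{1+\theta r/N}\le\frac N\theta\log(1+\theta).$$

If $\theta\ge N$, meaning that each node has a signal-to-noise ratio of at least one, then $T_{wait}\le\log(1+N)$. After the burn-in of Theorem 1, MILO attains the centralized rate with $T_c=1$ and $b=\mathcal O(\Gamma\log N)$, whatever the topology.

For $1\le\theta\le N$, the displayed bound has the correct order on a ring. On a torus with equal sides and fixed dimension $s\ge2$, a ball of radius $r$ carries mass of order $\min\{1,(r+1)^s/N\}$. Summing (2) gives $T_{wait}\asymp(N/\theta)^{1/s}$, with constants depending on $s$.

## V. Conclusion

For feature-distributed, streaming PCA, memory and communication rounds are interchangeable. Under the stated memory and burn-in conditions, centralized accuracy requires their product to reach $T_{wait}$, and this also suffices, up to logarithmic factors. The results concern one eigenvector, constant confidence, and a fixed graph known in advance. Removing the logarithmic gap, finding the optimal burn-in for strong factors, and treating several eigenvectors remain open.

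## Appendix A: Proof of Lemma 1

By **A2** and Cauchy–Schwarz, any two linear forms $X,Y$ in $\mathbf x$ satisfy

$$\mathbb EX^2Y^2\le\kappa\,\mathbb EX^2\,\mathbb EY^2.\tag{12}$$

The term $\mathbf z/n$ adds variance $n^{-2}$ in each direction, which is absorbed in all the bounds below. Let $y=\mathbf v^T\mathbf x$.

In warm-up mode, the double sum in (4) averages $n/2^J$ copies of $\mathbf xy$. By (12),

$$\mathbb E(\mathbf u^T\mathbf x)^2y^2\le\kappa\lambda_1^2,\qquad\mathbb E\|\mathbf P\mathbf x\|^2y^2\le\kappa d\lambda_2\lambda_1\le\kappa d\lambda_1^2/\lambda.$$

This proves (5).

Now suppose $\delta^2\le1/\lambda$. For every $\mathbf a$ we have $(\mathbf a^T\mathbf u)^2\le2(\mathbf a^T\mathbf v)^2+2\delta^2\|\mathbf a\|^2$, and the same holds with $\mathbf u$ and $\mathbf v$ exchanged. Together with **A1**, this gives

$$\mathbf\Sigma_{\mathbf v}\preceq3\mathbf\Sigma_{\mathbf u},\qquad\mathbf\Sigma\preceq2\mathbf\Sigma_{\mathbf u}\preceq6\mathbf\Sigma_{\mathbf v}.\tag{13}$$

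By (1), $\lambda\varepsilon(\|\mathbf v_Q\|^2)$ is the squared distance from $\mathbf v$ to the vectors supported on $Q$, in the $\mathbf\Sigma_{\mathbf v}$-norm. Write $\mathbf v=(\mathbf u^T\mathbf v)\mathbf u+\mathbf P\mathbf v$, and note that $\mathbf P\mathbf v$ has $\mathbf\Sigma_{\mathbf u}$-norm $\delta$. The triangle inequality and the first part of (13) give

$$\lambda\varepsilon(\|\mathbf v_Q\|^2)\le3\Big(\sqrt{\lambda\varepsilon(\|\mathbf u_Q\|^2)}+\delta\Big)^2.$$

This proves (6), which involves no assumption on the data.

Let $\mathbf g=\mathbf x-\mathbf vy$. By (13), $\mathbb Eg_k^2\le6$. Fix $k$ and $\ell$, and put $Q=Q(k,\ell)$ and $e=y-\widehat y_Q$. By (1) and (13),

$$\mathbb Ee^2\le6\lambda\varepsilon(\|\mathbf v_Q\|^2).$$

Since $k\in Q$ and $\lambda\mu\,\varepsilon(\mu)\le1$ on $[0,1]$, we also have $v_k^2\,\mathbb Ee^2\le6$.

Define $\mathbf f^{(\ell)}$ by $f_k^{(\ell)}=e\,(g_k+v_ke/2)$, so that $\mathbf f^{(J)}=\mathbf 0$. Expanding (3) shows that

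$$\boldsymbol\phi^{(\ell)}=\mathbf xy-\tfrac12\mathbf vy^2\,\mathbf 1\{\ell<J\}-\mathbf f^{(\ell)},\qquad0\le\ell\le J.$$

By (12), (6) and $Q\supseteq B(k,r_\ell)$,

$$s_\ell^2:=\mathbb E\|\mathbf f^{(\ell)}\|^2\lesssim\kappa d\big(\lambda\bar\varepsilon(r_\ell)+\delta^2\big).$$

Say that sample $\tau$ has rank $p$ if $p$ is the largest $\ell\le J$ with $2^\ell\mid\tau$. At most a fraction $2^{-p}$ of the batch has rank $p$. Such a sample contributes to $n\boldsymbol\xi$ the vector

$$\mathbf gy+\tfrac12\big(1+2^J\mathbf 1\{p=J\}\big)\mathbf vy^2-\Big(2^p\mathbf f^{(p)}-\sum_{\ell<p}2^\ell\mathbf f^{(\ell)}\Big).$$

We bound the second moment of each of these three terms, averaged over the batch. The first is $\mathcal O(\kappa d\lambda)$. The second is $\mathcal O(\kappa2^J\lambda^2)$, and it gains a factor $\delta^2$ after applying $\mathbf P$. For the third, Cauchy–Schwarz gives

$$\sum_{p=0}^J2^{-p}\Big(\sum_{\ell\le p}2^\ell s_\ell\Big)^2\lesssim\sum_{p=0}^J2^{-p/2}\sum_{\ell\le p}2^{3\ell/2}s_\ell^2\lesssim\sum_{\ell=0}^J2^\ell s_\ell^2\lesssim\kappa d\Big(\frac{\lambda T_{wait}}{r_0}+2^J\delta^2\Big).$$

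The last step uses $r_\ell\,\bar\varepsilon(r_\ell)\le2\int_{r_\ell/2}^{r_\ell}\bar\varepsilon(r)\,dr$.

The samples are independent, so their variances add. Dividing by $n\lambda_1^2\ge n\lambda^2$ and using $T_{wait}/r_0\le2^J$ proves (7) for large $C_0$. ∎

## Appendix B: Proof of Lemma 2

Define unnormalized iterates by $\mathbf w_0=\mathbf v_0$ and

$$\mathbf w_{j+1}=\mathbf\Sigma\mathbf w_j/\lambda_1+\|\mathbf w_j\|\,\boldsymbol\zeta_j,$$

so that $\mathbf v_j=\mathbf w_j/\|\mathbf w_j\|$. Put $\alpha_j=\mathbf u^T\mathbf w_j$ and $\beta_j=\|\mathbf P\mathbf w_j\|^2$. The noise has conditional mean zero, so $\alpha_j$ is a martingale. Moreover, $\lambda_2/\lambda_1\le1-\gamma$.

Let $h=M/(\gamma\bar n)=1/(C_2\log(d\lambda))$. Fix a small absolute constant $\iota>0$, and take $C_1$ and then $C_2$ large in terms of $\iota$.

**Warm-up.** With probability at least $0.99$, $\alpha_0^2\ge c/d$. Condition on such a $\mathbf v_0$, and let $X_j=\mathbb E\alpha_j^2$ and $Y_j=\mathbb E\beta_j$. For $j<j_0$, (5) gives

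$$0\le X_{j+1}-X_j\le\frac{h\gamma}d(X_j+Y_j),\qquad Y_{j+1}\le(1-\gamma)Y_j+\frac{h\gamma}\lambda(X_j+Y_j).$$

Since $h\le1/2$, it follows for $j\le j_0$ that

$$Y_j\le(1-\gamma/2)^j+\frac{2hX_{j_0}}\lambda,\qquad X_{j_0}-\alpha_0^2\le\frac{2h}d\big(\gamma j_0X_{j_0}+1\big).$$

By the choice of constants, $\mathrm{Var}(\alpha_{j_0})\le\iota\alpha_0^2$ and $Y_{j_0}\le\iota\alpha_0^2/\lambda$. The inequalities of Chebyshev and Markov show that, except with probability $4\iota+\sqrt\iota$,

$$\beta_{j_0}/\alpha_{j_0}^2\le4\sqrt\iota/\lambda.$$

**Main phase.** Condition on such an iterate, and rescale so that $\alpha_{j_0}=1$, changing the sign of $\mathbf u$ if needed. Let $\sigma$ be the first $j\ge j_0$ with $|\alpha_j-1|>1/2$ or $\beta_j>1/(4\lambda)$. Before $\sigma$ we have $\|\mathbf w_j\|^2\le3$ and $\delta_j^2:=\sin^2(\mathbf v_j,\mathbf u)\le1/\lambda$. Thus (7) applies, with $V+M\delta_j^2\le3M/\lambda$.

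The batch sizes satisfy $M\sum_{j\ge j_0}n_j^{-1}\le h(\gamma j_0+5)\le\iota$. The stopped process therefore obeys

$$\mathbb E(\alpha_{j\wedge\sigma}-1)^2\le3\iota,\qquad\mathbb E\beta_{j\wedge\sigma}\le(4\sqrt\iota+9\iota)/\lambda.$$

Hence $\mathbb P(\sigma<\infty)\le48\iota+16\sqrt\iota$.

Let $U_j=\mathbb E[\beta_j\mathbf 1\{\sigma>j\}]$. Since $\|\mathbf w_j\|^2\delta_j^2=\beta_j$ and $M/n_j\le\gamma/2$, (7) gives

$$U_{j+1}\le(1-\gamma/2)U_j+3V/n_j.$$

For $i\le j$ we have $n_j/n_i\le2(1+\gamma/4)^{j-i}$, and $(1-\gamma/2)(1+\gamma/4)\le1-\gamma/4$. Unrolling the recursion for $j\ge2j_0$ gives

$$U_j\lesssim(d\lambda)^{-C_1/2}\,\frac{\bar n}{n_j}+\frac V{\gamma n_j}.$$

The second term dominates up to a constant, because $2^J\le2d$ implies $V/(\gamma\bar n)=hV/M\ge h/(2d\lambda)$.

On $\{\sigma>j\}$ we have $\sin^2(\mathbf v_j,\mathbf u)\le4\beta_j$. Markov's inequality, with failure probability $0.01$, gives the stated bound. For small $\iota$, the failure probabilities sum to less than $0.05$. ∎

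## Appendix C: Proof of Lemma 3

Let $\mathbf\Omega=\mathbf\Sigma^{-1}\preceq2\mathbf I$, $B=B(K,2L)$ and $\chi=\mathbf a^T\mathbf\Omega\mathbf x$. Put $\nu=\mathrm{Var}(\chi)=\mathbf a^T\mathbf\Omega\mathbf a$.

For $\mathbf h$ supported on $K$, the score of one sample in the direction $\mathbf h\mathbf a^T+\mathbf a\mathbf h^T$ is

$$(\mathbf h^T\mathbf\Omega\mathbf x)\,\chi-\mathbf h^T\mathbf\Omega\mathbf a.\tag{14}$$

Its variance is at most $4\nu\|\mathbf h\|^2$. The Fisher information of a statistic is the second moment of the conditional expectation of the total score given that statistic. It is a quadratic form in $\mathbf h$, and we must bound its trace.

Let $\mathcal H$ be the space of $\mathbf h$ supported on $K$ with $\mathbf h^T\mathbf\Omega\mathbf a=0$. Its orthogonal complement among vectors supported on $K$ has dimension at most one, and so contributes at most $4\nu t$. This is within the claimed bound, since $B\ne[d]$ and connectivity imply $|B(K,L)|\ge L$.

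**A Gaussian decomposition.** Let $\mathbf g$ be the orthogonal projection of $\mathbf\Omega\mathbf x$ onto $\mathcal H$. On $\mathcal H$, the score vector is $\chi\mathbf g$, and $\mathrm{Cov}(\mathbf g)\preceq2\mathbf I$. Put $\mathbf x'=\mathbf x-\mathbb E[\mathbf x\mid\mathbf g]$, which is independent of $\mathbf g$. All these variables are jointly Gaussian, and three facts follow.

1. Since $\mathrm{Cov}(\mathbf\Omega\mathbf x,\mathbf x)=\mathbf I$, the vector $\mathbf g$ is independent of $\mathbf x_{K^c}$. Hence $\mathbf x'_{K^c}=\mathbf x_{K^c}$.
2. By the definition of $\mathcal H$, $\mathbf g$ is independent of $\chi$. Hence $\chi=\mathbf a^T\mathbf\Omega\mathbf x'$.
3. Since $\mathrm{Cov}(\mathbf x,\chi)=\mathbf a$ vanishes on $B$, the variable $\chi$ is independent of $(\mathbf x_B,\mathbf g)$, and hence of $(\mathbf x'_B,\mathbf g)$.

**Snapshots.** Divide the rounds into $\lceil tT_c/L\rceil\le2tT_c/L$ windows of at most $L$ rounds. Let $Z_m$ be the state of the whole network after window $m$. Revealing all the $Z_m$ can only increase the Fisher information.

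The event that these states take prescribed values is a product event across the independent windows. Given all the states, the conditional score of window $m$ is therefore

$$\mathbf s_m=\mathbb E\Big[\sum_{\tau\text{ in window }m}\chi_\tau\mathbf g_\tau\ \Big|\ Z_{m-1},Z_m\Big].$$

The $\mathbf s_m$ are martingale differences. The trace over $\mathcal H$ is thus at most $\sum_m\mathbb E\|\mathbf s_m\|^2$.

**One window.** Condition on $Z_{m-1}$. Write $\mathbf X'$ and $\mathbf G$ for the collections of $\mathbf x'_\tau$ and $\mathbf g_\tau$ in the window. Let $Y$ be the part of $Z_m$ held by the owners of $B(K,L)$. It consists of $b|B(K,L)|$ bits.

Information travels at most $L$ hops during the window. Consequently, $Y$ is a function of $(\mathbf X'_B,\mathbf G)$. The rest of $Z_m$ does not depend on the features in $K$, so by fact 1 it is a function of $\mathbf X'$. Jensen's inequality and fact 2 give

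$$\mathbb E\|\mathbf s_m\|^2\le\mathbb E\Big\|\sum_\tau\chi_\tau\widehat{\mathbf g}_\tau\Big\|^2,\qquad\widehat{\mathbf g}_\tau=\mathbb E[\mathbf g_\tau\mid Y,\mathbf X'].$$

Because $\mathbf G$ is independent of $\mathbf X'$, and $Y$ depends only on $(\mathbf X'_B,\mathbf G)$, we have $\widehat{\mathbf g}_\tau=\mathbb E[\mathbf g_\tau\mid Y,\mathbf X'_B]$. By fact 3, the family $(\widehat{\mathbf g}_\tau)$ is independent of $(\chi_\tau)$. The upper bound above therefore equals $\nu\,\mathbb E\sum_\tau\|\widehat{\mathbf g}_\tau\|^2$.

Finally, view $\mathbf G$ as one vector. For any event $F$ of positive probability and any vector $\mathbf p$, Jensen's inequality gives

$$\exp\big(\mathbf p^T\mathbb E[\mathbf G\mid F]\big)\le e^{\|\mathbf p\|^2}/\mathbb P(F).$$

Optimizing over $\mathbf p$ yields $\|\mathbb E[\mathbf G\mid F]\|^2\le4\log(1/\mathbb P(F))$. Apply this to the events $\{Y=y\}$, conditionally on $\mathbf X'$, and average. The result is at most four times the entropy of $Y$, so

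$$\mathbb E\sum_\tau\|\widehat{\mathbf g}_\tau\|^2\le4b\,|B(K,L)|\log2.$$

Summing over the windows proves the lemma. ∎

## Appendix D: Proof of Lemma 4

**The prior.** Write $\mathbf\Sigma=\mathbf\Sigma_{\mathbf u}+\mathbf W$. Give the symmetric matrix $\mathbf W$ the density

$$\pi(\mathbf W)\propto\exp\big(-Cd\|\mathbf W\|_F^2/\eta^2\big)\,\varphi(\|\mathbf W\|/\eta)^2,$$

where $\varphi$ equals one on $[0,1/2]$, is linear on $[1/2,1]$, and vanishes on $[1,\infty)$.

For large $C$, the normalized Gaussian factor assigns probability at least $1/2$ to $\{\|\mathbf W\|\le\eta/2\}$. The function $\varphi(\|\mathbf W\|/\eta)$ is $(2/\eta)$-Lipschitz. Differentiating $\sqrt\pi$ therefore bounds the Fisher information of the prior by

$$I_\pi(\mathbf\Delta)=4\int(\partial_{\mathbf\Delta}\sqrt\pi)^2\lesssim d\,\|\mathbf\Delta\|_F^2/\eta^2.$$

**Sensitivity of the eigenvector.** Let $F\subseteq[d]$, $\mathbf a=\mathbf u_F$ and $f=\|\mathbf a\|^2$, and suppose $f\ge\omega_0$. For a light $k$, put $\mathbf\Delta_k=\mathbf e_k\mathbf a^T+\mathbf a\mathbf e_k^T$. Then $\|\mathbf\Delta_k\|_F\le2\sqrt f$. At $\mathbf\Sigma_{\mathbf u}$, first-order perturbation gives

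$$\partial_{\mathbf\Delta_k}\psi_k=\frac{\mathbf e_k^T\mathbf P\mathbf\Delta_k\mathbf u}\theta=\frac{f(1-2u_k^2)+a_ku_k}\theta\ge\frac f{2\theta}.$$

On $\mathcal N_\eta$, the derivative of $\mathbf q\mathbf q^T$ is

$$\frac1{2\pi i}\oint_{|z-\lambda|=\theta/2}(z\mathbf I-\mathbf\Sigma)^{-1}\mathbf\Delta_k(z\mathbf I-\mathbf\Sigma)^{-1}\,dz.$$

On this contour the resolvent has norm at most $4/\theta$, and it differs from that of $\mathbf\Sigma_{\mathbf u}$ by at most $16\eta/\theta^2$. The derivative thus changes by $\mathcal O(\eta\sqrt f/\theta^2)$ across $\mathcal N_\eta$. By (8), $\eta\le c\theta\sqrt f$, and so

$$\partial_{\mathbf\Delta_k}\psi_k\ge f/(4\theta)\quad\text{throughout }\mathcal N_\eta.\tag{15}$$

**A van Trees inequality for medians.** Fix $s>m_k$, and let $\mathrm{clip}_s$ denote projection onto $[-s,s]$. Let $Z$ be the final state. The function

$$\pi(\mathbf W)\sum_z\mathbb P_{\mathbf\Sigma}(Z=z)\,\mathrm{clip}_s\big(\psi_k(\mathbf\Sigma)-\widehat\psi_k(z)\big)$$

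is Lipschitz and compactly supported. Its derivative in the direction $\mathbf\Delta_k$ therefore integrates to zero. The scores of the prior and of $Z$ are uncorrelated, so Cauchy–Schwarz gives

$$\mathbb E\big[\mathbf 1\{|\psi_k-\widehat\psi_k|<s\}\,\partial_{\mathbf\Delta_k}\psi_k\big]\le s\sqrt{\mathbb E_\pi I_{\mathbf\Sigma}(\mathbf\Delta_k)+I_\pi(\mathbf\Delta_k)}.$$

By (15), the left side is at least $f/(8\theta)$. Letting $s\downarrow m_k$ yields

$$m_k^{-2}\lesssim\frac{\theta^2}{f^2}\,\mathbb E_\pi I_{\mathbf\Sigma}(\mathbf\Delta_k)+\frac{\theta^2d}{f\eta^2}.\tag{16}$$

**The two bounds.** On $\mathcal N_\eta$ we have $\mathbf\Sigma\succeq\mathbf\Sigma_{\mathbf u}/2\succeq\mathbf I/2$. Together with (8), this gives

$$\mathbf a^T\mathbf\Sigma^{-1}\mathbf a\le2f(1-\gamma f)=\frac{2f^2}{\lambda\,\varepsilon(1-f)},\qquad\frac d{\eta^2}\le\frac t\lambda\min\Big\{1,\frac{bT_c}D\Big\}.\tag{17}$$

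First take $F=[d]$, so that $f=1$. The score formula (14) and its variance bound hold for every $\mathbf a$, and they give $I_{\mathbf\Sigma}(\mathbf\Delta_k)\le8t/\lambda$. Then (16) and (17) imply $m_k^{-2}\lesssim\theta^2t/\lambda=d/R_t$. This is (9).

Next take $F=[d]\setminus B(K,2L)$. Then $f\ge\varepsilon(1-f)\ge\omega\ge\omega_0$. In particular, $\mathbf a\ne\mathbf 0$ and $L<D\le t$. Sum (16) over the light elements of $K$, and apply Lemma 3 and (17):

$$\sum_{k\in K,\ k\text{ light}}m_k^{-2}\lesssim\frac{\theta^2t}{\lambda\omega}\Big(\frac{bT_c|B(K,L)|}L+\frac{bT_c|K|}D\Big).$$

The first term dominates the second, which proves (10). ∎
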